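# What the Angular Velocity Cannot See: Tight Worst-Case Bounds for Local Learning Rate Rules on Convex Lipschitz Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

AutoDrop (Teng, Wang and Choromanska, 2021) lowers the learning rate when the angle between consecutive epoch displacements stops changing. Over SGD it is a *$w$-local* rule: it reads only inner products of gradients at most $w$ steps apart. So are Kesten's rule, Pflug's test and hypergradient descent. We ask how well such rules adapt to an unknown initial distance $R$ from the optimum. The setting is $T$ steps on unconstrained convex problems of any dimension, with gradients bounded by $G$.

For every deterministic $w$-local SGD rule there is one number $\eta$ such that, for all $R$ at once, the worst-case error is at least of order
$$\eta G^2+\min\{R^2/(\eta T),\;GR/\sqrt w\}.$$
Well below $GR/\sqrt w$, our bound matches the textbook guarantee of averaged SGD with constant rate $\eta$, including its leading constant. If the rate changes by a bounded factor per window, the bound also holds for randomized rules and noiseless gradients. A rule that doubles or halves the rate once per epoch attains it up to a constant for $R\le\eta G2^{T/(2w)}$. Hence, if $R$ is known up to a factor $\rho$ with $\rho^2w\le2^{T/w}$, the best deterministic local rule loses a factor $\Theta(\min\{\sqrt\rho,\sqrt{T/w}\})$ against tuned SGD. Unrestricted methods are known to lose only a polylogarithmic factor.

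## 1 Introduction

Choosing a learning rate usually takes several training runs, so it is attractive to let the optimizer infer the rate from its own path. A path that keeps its direction suggests progress. A path that keeps turning suggests that the rate is too high.

Teng et al. (2021) build AutoDrop on this idea. Let $s_k$ be the displacement of the parameters during epoch $k$, which has $m$ steps. AutoDrop tracks the *angular velocity* $\omega_k=\angle(s_k,s_{k-1})$ and drops the rate after it saturates. The authors report good results without extra tuning, and they state an $O(\log T/\sqrt T)$ guarantee for convex Lipschitz losses. That guarantee concerns a variant in which a formula replaces the measured angle, so the variant follows a fixed schedule. It leaves open how much a guarantee could gain from the measurements.

We answer this for a much larger family of measurements. A *problem* consists of a convex $f:\mathbb R^d\to\mathbb R$, a start $x_1$, and an oracle with $\mathbb E\,\mathcal G(x;\xi)\in\partial f(x)$ and $\|\mathcal G(x;\xi)\|\le G$. We write $g_t=\mathcal G(x_t;\xi_t)$, with the $\xi_t$ i.i.d. For a method that returns $\hat x$, let $\mathrm{Err}(R)$ be the supremum of $\mathbb Ef(\hat x)-\min f$ over problems of any dimension that have a minimizer within distance $R$ of $x_1$. Averaged SGD with constant rate $\eta$ satisfies (Nemirovski et al., 2009)
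$$\mathrm{Err}(R)\le U_\eta(R):=\frac{R^2}{2\eta T}+\frac{\eta G^2}{2}.\tag{1}$$
The best $\eta$ gives $GR/\sqrt T$, but it depends on $R$. This is the tuning that an automatic rule should remove.

**Definition 1 (Local rule).** The *record* at time $t$ is the list of all $\langle g_i,g_j\rangle$ with $i,j\le t$ and $|i-j|\le w$, where $w\ge1$. A *$w$-local rule* generates
$$x_{t+1}=x_1-\sum_{i\le t}H_{t+1,i}\,g_i,\qquad t=1,\dots,T,\tag{2}$$
where the coefficients $H_{t+1,i}>0$ are functions of the record at time $t$. It returns a convex combination $\hat x$ of $x_1,\dots,x_{T+1}$, with weights determined by the final record. These functions may depend on $G$ and $T$, and for a *randomized* rule also on an independent seed. An *SGD rule* has $H_{t,i}=\alpha_i$.

A local rule keeps its entire record. For an SGD rule with $w=2m$, the record determines every $\omega_k$ and every $\|s_k\|$.

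Our main finding is that this information has a resolution limit of order $GR/\sqrt w$, the accuracy that tuned SGD reaches in $w$ steps. A local rule can reach that accuracy over an exponentially wide range of $R$. Well below it, every deterministic local SGD rule is matched in the worst case by a single constant learning rate, for all $R$ at once.

Section 2 reviews earlier work, and Section 3 illustrates the obstruction. Section 4 gives the rule that attains our bounds, Section 5 states the theorems, and Section 6 concludes. The proofs are in the Supplement.

## 2 Related Work

We group earlier work into four lines.

*Local step-size rules* go back to Kesten (1958) and Pflug (1983), who use products of consecutive gradients. These rules, Barzilai–Borwein steps (1988) and hypergradient descent (Baydin et al., 2018) are 1-local SGD rules whenever their rates are kept positive. The closest negative result is that of Pesme et al. (2020), who show that Pflug's statistic is too noisy to detect stationarity on quadratics. It concerns one test. Our bounds concern arbitrary functions of the record, and two of them involve no noise.

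*Parameter-free methods* adapt to $R$ at a polylogarithmic cost (McMahan and Orabona, 2014; Ivgi et al., 2023). They use long-range quantities, such as the sum of all gradients or $\|x_t-x_1\|$. Carmon and Hinder (2024) introduce the *price of adaptivity* and prove a logarithmic lower bound on it for all methods when $G$ is known. We show that locality makes this price polynomial. Attia and Koren (2025) show that annealing reduces the cost of a misspecified rate on bounded domains. Our problems are unconstrained, as in Teng et al.

*Bounds for predetermined schedules* include the oblivious model of Arjevani and Shamir (2016), the exact last-iterate rates of Zamani and Glineur (2023), and the anytime lower bound of Kornowski and Shamir (2026). These do not cover rules that react to angles.

*Hard instances* that reveal a new linear piece at each step are due to Nemirovski and Yudin (1983), with sharp constants by Drori and Teboulle (2016). Negatively correlated pieces that make the loss rise appear in Harvey et al. (2019) and in Zamani and Glineur. We use both ideas. The new ingredient is a mask that removes a persistent slope from the record exactly, while preserving convexity.

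## 3 Motivating Example

Let $f(x)=\max\{0,x^{(1)},\dots,x^{(N)}\}$ with $N\ge2m$, and start every coordinate at $R/\sqrt N$. Use a constant rate $\alpha$, and let the oracle return the basis vector of the first maximal coordinate. While $f$ is positive, the gradients cycle through $e_1,\dots,e_N$. Two properties follow.

**(P1) The angle is saturated.** Any $2m$ consecutive gradients are orthonormal. Hence $\omega_k=90^\circ$ and $\|s_k\|=\alpha\sqrt m$, whatever $N$ and $R$ are.

**(P2) The loss need not be.** After $t$ steps it equals $R/\sqrt N-\alpha\lfloor t/N\rfloor$. For $N>T$ it never moves. For $N=2m$ and large $R$ it falls steadily throughout the run.

The progress in (P2) comes entirely from correlations between distant gradients. This is not yet a lower bound, because a varying rate can disturb the cycle and a very large rate is never punished.

Our first construction repairs both defects. It uses unit gradients whose inner products are $-\lambda\approx-1/T$ at lags up to $w$ and $b^2-\lambda$ at longer lags. The term $-\lambda$ punishes large rates. The term $b^2$ is a slope toward a distant optimum, which punishes small rates. The rule never sees $b$.

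## 4 Algorithm

A slope $b$ contributes $mb$ to the sum of an epoch's gradients, while uncorrelated gradients contribute at most about $G\sqrt m$. Slopes well above $G/\sqrt m$ should therefore show up in the length of $s_k$. Algorithm 1 raises the rate when they do and lowers it otherwise. Multiplicative updates of this kind are familiar from Rprop (Riedmiller and Braun, 1993).

> **Algorithm 1 (Double or halve).**
> **Input:** gradient bound $G$, floor $\eta>0$, and $K$ epochs of $m$ steps. Set $a_1=\eta$.
>
> For $k=1,\dots,K$:
> 1. Run $m$ steps of SGD with rate $a_k$, and let $s_k$ be the displacement.
> 2. Set $q_k=\|s_k\|/(a_kG\sqrt m)$.
> 3. If $q_k>20$, set $a_{k+1}=2a_k$. Otherwise set $a_{k+1}=\max\{\eta,a_k/2\}$.
>
> **Output:** the mean of the points queried in the $\lceil K/4\rceil$ epochs with the smallest $q_k$.

This is a deterministic $m$-local SGD rule. We have not optimized its constants.

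## 5 Theory

### 5.1 Lower bounds for local rules

Call a local rule *$C$-regular* if $H_{t,i}\le CH_{t,j}$ whenever $i,j<t$ and $|i-j|\le w$. For an SGD rule, this says that the rate changes by at most a factor $C$ within $w$ steps.

**Theorem 1.** *Consider a $C$-regular $w$-local rule, possibly randomized, and let $0<\varepsilon\le1/(C+1)$. There is $\eta\ge0$ such that, for every $R>0$,*
$$\mathrm{Err}(R)\ \ge\ (1-\varepsilon)\frac{\eta G^2}{2}+\min\left\{\frac{R^2}{2\eta T},\ \frac{GR}{2}\sqrt{\frac{\varepsilon}{5w}}\right\}.\tag{3}$$
*This holds already for exact subgradients in dimension $O(wT)$.*

Here $R^2/0=\infty$. Compare (3) with (1): at every $R$ where the rule's error is below the second entry of the minimum, that error is at least $(1-\varepsilon)U_\eta(R)$.

Theorem 1 covers AutoDrop over plain SGD, including its restarts from a weighted average. Let $\gamma$ be its drop factor and $n_d\ge2$ its delay. Displacements are measured before each restart, so the rule is $2m$-local. A restart multiplies the coefficients from the last $n_d$ epochs by factors in $[2/(n_d+1),1]$, and no coefficient is changed twice. Drops are at least $n_d$ epochs apart. Thus $C=(n_d+1)/(2\gamma)$ works.

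On the hard instances, every epoch has $\cos\omega_k=-\lambda m/(1-\lambda(m-1))$, where $\lambda=(1-\varepsilon)/T$. For $T\ge3m$ this is a constant angle between $90^\circ$ and $120^\circ$, the range that Teng et al. associate with saturation.

The next theorem removes regularity and allows momentum. The unified momentum method of Yang et al. (2016), which Teng et al. analyze, can be written as
$$x_{t+1}=x_t-(1+\sigma\beta)\alpha_tg_t-\beta(1-\sigma+\sigma\beta)d_t,\qquad d_{t+1}=\beta d_t+\alpha_tg_t.\tag{4}$$
Here $d_1=0$, $0\le\beta<1$ and $0\le\sigma\le1/(1-\beta)$. Heavy ball is $\sigma=0$ and Nesterov's method is $\sigma=1$. We add the numbers $\langle g_t,d_t\rangle$ to the record. By the recursion for $d_t$, the enlarged record determines all inner products among any $w$ consecutive steps.

**Theorem 2.** *Let a deterministic rule choose the rates $\alpha_t>0$ in (4), and the output weights, from the enlarged record. Assume that always*
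$$M_t:=\sum_{i\le t}\beta^{t-i}\alpha_i/\alpha_t\le w.\tag{5}$$
*For every $\varepsilon\in(0,1)$ there is $\eta\ge0$ such that (3) holds for every $R>0$. In particular, this applies to every deterministic $w$-local SGD rule, since $M_t=1$ when $\beta=0$.*

The instances for Theorem 2 use bounded noise. Condition (5) limits the memory of the momentum buffer. If the rate falls by at most a factor $\gamma$, at epoch boundaries only, and $\beta^m\le\gamma/2$, then a geometric sum gives $M_t\le2/(\gamma(1-\beta))$.

Teng et al. state their guarantees for the best iterate. For rules that only drop the rate, the obstruction persists under that criterion.

**Theorem 3.** *For every deterministic $w$-local SGD rule with non-increasing rates there is $\eta>0$ with the following property. For every $R>0$, some problem with exact subgradients and initial distance at most $R$ has*
$$\min_{t\le T+1}f(x_t)-\min f\ \ge\ \frac18\min\left\{U_\eta(R),\ \frac{GR}{2\sqrt w}\right\}.$$

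### 5.2 Tightness and the price of locality

**Theorem 4.** *Let $T=Km$ with $K\ge3$. For every $R\le\eta G2^{K/2}$, Algorithm 1 satisfies*
$$\mathrm{Err}(R)\le8\eta G^2+220\min\left\{\frac{R^2}{\eta T},\ \frac{GR}{\sqrt m}\right\}.$$

Thus every deterministic local SGD rule lies above one of the curves (3) with $\varepsilon=1/2$. Each such curve with $\eta>0$ is attained, up to a constant, on the stated range of $R$.

Now suppose we know only that $R\in[r,\rho r]$. Following Carmon and Hinder (2024), define the price
$$\Pi=\inf\ \sup_{r\le R\le\rho r}\frac{\mathrm{Err}(R)}{GR/\sqrt T},$$
where the infimum is over deterministic $w$-local SGD rules.

**Corollary 1.** *Let $T=Kw$ with an integer $K\ge3$, and let $\psi=\frac12(\sqrt\rho+1/\sqrt\rho)$. Then*
$$(1-20\rho/K)\,\psi\le\Pi\le\psi,$$
*and a constant rate gives the upper bound. Moreover $\Pi\ge\frac17\min\{\sqrt\rho,\sqrt K\}$. If $\rho^2w\le2^K$, then also $\Pi\le228\min\{\sqrt\rho,\sqrt K\}$.*

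When $\rho=o(K)$, it is therefore asymptotically optimal among these rules to ignore the record and tune a constant rate for the geometric mean of the range. A polylogarithmic price for large $\rho$ requires $w\ge T/\mathrm{polylog}\,\rho$.

## 6 Conclusions

In the worst case over convex Lipschitz problems, the local geometry of the SGD path can guide the learning rate down to an error of order $GR/\sqrt w$. Well below that level, the rules covered here gain nothing over a constant rate. For the angular velocity, this level is the accuracy of one well-tuned epoch.

The hard instances are non-smooth and high-dimensional, so the results do not contradict AutoDrop's performance on neural networks. They do not cover rules that read loss values, individual coordinates or the distance from the start. Two cases remain open: randomized rules with unbounded changes of rate, and AutoDrop with both momentum and averaged restarts.

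## References

- Y. Arjevani, O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. ICML, 2016.
- A. Attia, T. Koren. Learning rate annealing improves tuning robustness in stochastic optimization. arXiv:2503.09411, 2025.
- J. Barzilai, J. Borwein. Two-point step size gradient methods. IMA J. Numer. Anal., 1988.
- A. G. Baydin et al. Online learning rate adaptation with hypergradient descent. ICLR, 2018.
- Y. Carmon, O. Hinder. The price of adaptivity in stochastic convex optimization. COLT, 2024.
- Y. Drori, M. Teboulle. An optimal variant of Kelley's cutting-plane method. Math. Program., 2016.
- N. Harvey, C. Liaw, Y. Plan, S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. COLT, 2019.
- M. Ivgi, O. Hinder, Y. Carmon. DoG is SGD's best friend. ICML, 2023.
- H. Kesten. Accelerated stochastic approximation. Ann. Math. Statist., 1958.
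- G. Kornowski, O. Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.
- H. B. McMahan, F. Orabona. Unconstrained online linear learning in Hilbert spaces. COLT, 2014.
- A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM J. Optim., 2009.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
- S. Pesme, A. Dieuleveut, N. Flammarion. On convergence-diagnostic based step sizes for stochastic gradient descent. ICML, 2020.
- G. Pflug. On the determination of the step size in stochastic quasigradient methods. IIASA report, 1983.
- M. Riedmiller, H. Braun. A direct adaptive method for faster backpropagation learning. IEEE ICNN, 1993.
- O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization. ICML, 2013.
- Y. Teng, J. Wang, A. Choromanska. AutoDrop: Training deep learning models with automatic learning rate drop. arXiv:2111.15317, 2021.
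- T. Yang, Q. Lin, Z. Li. Unified convergence analysis of stochastic momentum methods for convex and non-convex optimization. arXiv:1604.03257, 2016.
- M. Zamani, F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

# Supplementary Material

By rescaling $f$ and the rates, we take $G=1$. A *regular simplex* in $\mathbb R^n$ consists of $n+1$ unit vectors with pairwise inner products $-1/n$. They sum to zero, and any $n$ of them are linearly independent. Fix such a simplex $u_1,\dots,u_{T+1}$ in $\mathbb R^T$.

The output of a rule has the form $\hat x=x_1-\sum_i\hat h_ig_i$ with $\hat h_i\ge0$. We call $\sum_i\hat h_i$ its *mass*. In Sections A and B, put
$$\lambda=(1-\varepsilon)/T,\qquad B=\sqrt{\varepsilon/(5w)}.$$

## A Proof for Theorem 1

**Lemma 1.** *Let $0\le S<\infty$. If $\mathrm{Err}(R)\ge bR+(\lambda-b^2)S$ for all $R>0$ and $b\in(0,B]$, then (3) holds with $\eta=2S/T$.*

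*Proof.* Take $b=\min\{B,R/(2S)\}$. Then $bR-b^2S\ge bR/2$, which is the minimum in (3). Also $\lambda S=(1-\varepsilon)\eta/2$. ∎

**The instance.** Fix $R>0$ and $b\in[0,B]$. Take orthonormal vectors $e_0,\dots,e_{T+1}$ and $e_{ij}$, for $1\le i<j\le T+1$ with $j-i\le w$, all orthogonal to the simplex. For $t=1,\dots,T+1$ define
$$v_t=\sqrt{1-\varepsilon}\,u_t+b\Big(e_0+\sum_je_{tj}-\sum_ie_{it}\Big)+p_te_t,\qquad v_t'=\sqrt{1-\varepsilon}\,u_t+\sqrt\varepsilon\,e_t.$$
Since $(2w+1)b^2\le\varepsilon$, we can choose $p_t\ge0$ so that $\|v_t\|=1$. For $i\ne j$,
$$\langle v_i,v_j\rangle=-\lambda+b^2\mathbf 1\{|i-j|>w\},\qquad\langle v_i,v_j'\rangle=\langle v_i',v_j'\rangle=-\lambda.\tag{6}$$
Also $\langle v_j,v_j'\rangle\ge1-\varepsilon$.

Let $f(x)$ be the maximum of $\langle v,x\rangle$ over the list
$$v_1,\ v_1',\ v_2,\ v_2',\ \dots,\ v_{T+1},\ v_{T+1}',\ 0.$$
The oracle returns the first maximizer in the list. Then $f$ is convex and 1-Lipschitz, with minimum $f(0)=0$. Start at $x_1=Re_0$.

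**The trajectory.** We show by induction that $g_t\in\{v_t,v_t'\}$ for every seed. Assume this holds before time $t$. Write $H_i=H_{t,i}$, $A=\sum_{i<t}H_i$ and $I=\{i<t:g_i=v_i\}$. For $j\ge t$, (6) gives
$$\langle v_j',x_t\rangle=\lambda A\ge0,\qquad\langle v_j,x_t\rangle=bR+\lambda A-b^2\sum_{i\in I,\,|i-j|>w}H_i.$$
Both expressions are non-increasing in $j\ge t$.

For $j<t$, the same expressions are upper bounds after subtracting $(1-\varepsilon+\lambda)H_j$. Hence $\langle v_j',x_t\rangle<\langle v_t',x_t\rangle$. By regularity,
$$\langle v_j-v_t,x_t\rangle\le b^2\sum_{i<t,\,|i-j|\le w}H_i-(1-\varepsilon+\lambda)H_j\le(C\varepsilon-1+\varepsilon-\lambda)H_j<0.$$
So the first maximizer is $v_t$ or $v_t'$, as claimed.

**The error.** By (6), the record has diagonal entries $1$ and all other entries $-\lambda$. It does not depend on $b$ or $R$, so the mass depends only on the seed. Let $S$ be its expectation. By (6) again,
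$$\mathbb Ef(\hat x)\ge\mathbb E\langle v_{T+1},\hat x\rangle\ge bR+(\lambda-b^2)S.$$
If $S=\infty$, the choice $b=0$ gives infinite error. Otherwise Lemma 1 applies. ∎

## B Proof for Theorem 2

**Lemma 2.** *Let $F\ge0$ be convex with $F(0)=0$. Let $f$ be the supremum of the affine minorants of $F$ whose slopes have norm at most 1. Then $f$ is convex and 1-Lipschitz, with minimum $f(0)=0$. If $v\in\partial F(x)$ and $\|v\|\le1$, then $f(x)=F(x)$ and $v\in\partial f(x)$.*

*Proof.* The zero function is one of the minorants, so $0\le f\le F$. A finite-valued supremum of 1-Lipschitz affine functions is convex and 1-Lipschitz. Finally, $F(x)+\langle v,\cdot-x\rangle$ is one of the minorants and equals $F$ at $x$. ∎

**The schedule.** Feed the rule, step by step, the record
$$\|g_t\|^2=1,\qquad\langle g_i,g_t\rangle=-\lambda\quad(0<t-i\le w),\qquad\langle g_t,d_t\rangle=-\lambda\sum_{i<t}\beta^{t-1-i}\alpha_i.\tag{7}$$
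It answers with rates $\alpha_1,\dots,\alpha_T$ and an output of some mass $S$. Given $R>0$ and $b\in(0,B]$, we build a problem on which this fixed schedule produces (7) with probability one. By induction on $t$, the rule itself then follows this schedule on that problem.

Unrolling (4) gives $H_{t,i}=\alpha_i\kappa(t-i)$. Here $\kappa(n)=0$ for $n\le0$, and otherwise $\kappa(n)=\delta_1+\dots+\delta_n$ with
$$\delta_1=1+\sigma\beta,\qquad\delta_l=(1-\sigma+\sigma\beta)\beta^{l-1}\quad(l\ge2).$$
Since $0\le\delta_{l+n}\le\beta^n\delta_l$, the function $\kappa$ is non-decreasing and
$$\kappa(n+l)-\kappa(n)\le\beta^n\kappa(l)\qquad(n,l\ge1).\tag{8}$$

The function $F$ is a sum over orthogonal blocks. In each block, the oracle returns zero at all times not mentioned.

**Slope block.** A scalar $y$ starts at $R$ and contributes $b\max\{0,y\}$. The oracle returns $b$ while $y>0$. Since $y$ is deterministic and non-increasing, this happens exactly at times $1,\dots,\tau$ for some $\tau\le T$.

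**Simplex block.** A vector $z\in\mathbb R^T$ starts at $0$ and contributes $\sqrt{1-\varepsilon}\max_j\langle u_j,z\rangle\ge0$. At time $t$ the oracle returns $\sqrt{1-\varepsilon}\,u_t$. At that time $z=-\sqrt{1-\varepsilon}\sum_{i<t}H_{t,i}u_i$, so the maximizers are the indices $j\ge t$. The answer is therefore a subgradient.

**Pair blocks.** There is one block for each $i<j\le\tau$ with $j-i\le w+1$. Put $\nu_{ij}=1$ if $j-i\le w$, $\nu_{ij}=M_i$ if $j-i=w+1$, and $\nu_{ij}=0$ for longer lags. The definition of $M_i$ gives
$$\sum_{i<j}\nu_{ij}\beta^{j-1-i}\alpha_i=\sum_{i<j}\beta^{j-1-i}\alpha_i.\tag{9}$$
For the block $(i,j)$, set
$$\theta_{ij}=1+\beta^{j-i}\alpha_i/\alpha_j,\quad a=b\sqrt{\nu_{ij}/\theta_{ij}},\quad\mu=b\sqrt{\nu_{ij}\theta_{ij}},\quad c_t=a\alpha_i\kappa(t-i)-\mu\alpha_j\kappa(t-j).$$
Then $c_j>0$, and $c_t\le c_j$ for all $t$. For $t\le j$ this follows from the monotonicity of $\kappa$. For $t>j$, (8) and $\mu/a=\theta_{ij}$ give
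$$c_t-c_j\le\kappa(t-j)\,(a\alpha_i\beta^{j-i}-\mu\alpha_j)\le0.$$

Choose $N$ so large that $-c_t/N\le c_j$ for all $t\le T+1$. Let $n_0,\dots,n_N$ be a regular simplex in $\mathbb R^N$. The block variable $\zeta\in\mathbb R^N$ starts at $0$ and contributes
$$\phi(\zeta)=\mu\max\{0,\ \max_l\langle-n_l,\zeta\rangle-c_j\}.$$
At time $i$ the oracle returns $an$, where $n$ is a fresh uniformly random vertex. At time $j$ it returns $-\mu n$.

Thus $\zeta_t=-c_tn$, and each $\langle-n_l,\zeta_t\rangle$ equals $c_t$ or $-c_t/N$. Hence $\phi(\zeta_t)=0$ and $0\in\partial\phi(\zeta_t)$ at all times. The answer at time $i$ is valid because it has mean zero. The answer at time $j$ is valid because the piece indexed by $n$ is then active. The block adds $-a\mu=-b^2\nu_{ij}$ to $\langle g_i,g_j\rangle$, and nothing to any other off-diagonal entry.

**Padding.** At a time $t\le\tau$, the slope and pair blocks contribute at most
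$$b^2\Big(1+\sum_{j>t}\nu_{tj}+\sum_{i<t}\nu_{it}\theta_{it}\Big)\le b^2\big(1+2w+2w+(M_t-1)\big)\le5wb^2\le\varepsilon$$
to $\|g_t\|^2$, by (5) and (9). After time $\tau$ they contribute nothing. For each $t$, add a coordinate that starts at $0$ and on which $F$ does not depend. At time $t$ the oracle returns there a random sign times the number that makes $\|g_t\|=1$.

**Validity.** The conditional mean of $g_t$ is a subgradient of $F$ at $x_t$ with norm at most 1. It is therefore a subgradient of the function $f$ from Lemma 2, which we take as the objective. The start is at distance $R$ from the minimizer $0$.

The law of $g_t$ depends only on $x_t$, because the simplex block reveals $t$ and each block $(i,t)$ reveals its vertex. This defines the oracle at the finitely many reachable points. Elsewhere, let it return the minimum-norm subgradient of $f$.

**The record and the error.** For $i<j$,
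$$\langle g_i,g_j\rangle=\begin{cases}-\lambda+b^2(1-\nu_{ij}),&j\le\tau,\\-\lambda,&j>\tau.\end{cases}$$
Together with (9), this gives exactly (7).

The linear function $by+\sqrt{1-\varepsilon}\langle u_{T+1},z\rangle$ lies below $F$ and has slope of norm at most 1, so it lies below $f$. At $\hat x$ it is at least $b(R-bS)+\lambda S$. Lemma 1 completes the proof. ∎

## C Proof for Theorem 3

Feed the rule the record
$$\|g_t\|^2=1,\qquad\langle g_i,g_j\rangle=-\frac1{4T}-\frac14\mathbf 1\{j=i+1\}\quad(0<j-i\le w).\tag{10}$$
It answers with $\alpha_1\ge\dots\ge\alpha_T>0$. Put $A_t=\sum_{i<t}\alpha_i$, $S=A_{T+1}$ and $\eta=S/T$. Given $R$, let $b=\min\{R/(4S),1/(4\sqrt w)\}$.

Use the slope block of Section B, started at $R/2$. Use the simplex block with $1/2$ in place of $\sqrt{1-\varepsilon}$. Add the following scalar blocks, which start at $0$ unless stated otherwise.

1. For $i<j\le\tau$ with $j-i\le w$, use $\max\{b\zeta,\,0,\,-b\zeta-b^2\alpha_i\}$. Return $b$ at time $i$ and $-b$ at time $j$. The positions are $0$, then $-b\alpha_i$, then $-b(\alpha_i-\alpha_j)$. All lie in the flat interval $[-b\alpha_i,0]$, and the nonzero answers are subgradients at its endpoints.
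2. For $2\le t\le T$, use $\max\{\zeta/2,\,0,\,-\zeta/2-(\alpha_{t-1}-\alpha_t)/4\}$. Return $1/2$ at time $t-1$. At time $t$ the third piece is active with value $\alpha_t/4$, and we return $-1/2$. At all other times the value is zero.
3. Use $\max\{0,-\zeta/2\}$, started at $-\min\{R,\alpha_1\}/2$. At time 1 its value is $\min\{R,\alpha_1\}/4$, and we return $-1/2$. Afterwards its value is zero.
4. For each $t$, use $p_t\max\{0,\zeta\}$ and return $p_t\ge0$ at time $t$, chosen so that $\|g_t\|=1$. This is possible because the other blocks contribute at most $3/4+(2w+1)b^2\le1$.

Every $g_t$ is an exact unit subgradient of the sum $F$, and the record is (10). The start is within $R$ of $0$. Pass to $f$ by Lemma 2 and complete the oracle as in Section B. Then $f(x_t)=F(x_t)$ for $t\le T$.

The slope block contributes at least $b(R/2-bS)\ge bR/4$. For $2\le t\le T$, the simplex block and item 2 contribute $(A_t/T+\alpha_t)/4$. This is at least $\eta/4$, because $S\le A_t+T\alpha_t$. For $t=1$, item 3 contributes at least $\min\{R,\eta\}/4$. For $t=T+1$, the linear minorant $by+\frac12\langle u_{T+1},z\rangle$ gives $f(x_{T+1})\ge bR/4+\eta/4$. In all cases,
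$$f(x_t)\ge\frac1{16}\min\Big\{\frac{R^2}{\eta T},\frac R{\sqrt w}\Big\}+\frac14\min\{R,\eta\}\ge\frac1{16}\min\Big\{\frac{R^2}{\eta T}+\eta,\ \frac R{\sqrt w}\Big\}.$$
This is the claimed bound. ∎

## D Proof for Theorem 4

Let $x^*$ be a minimizer within distance $R$ of $x_1$, and put $\Delta_t=f(x_t)-f(x^*)$. Let $I_k$ be the set of times in epoch $k$ and $y_k$ its first iterate, with $y_{K+1}=x_{T+1}$. Write $\alpha_t=a_k$ for $t\in I_k$, and set
$$\ell_k=a_k\sqrt m,\qquad V=\mathbb E\sum_{k\le K}\ell_k^2,\qquad P=\mathbb E\sum_{t\le T}\alpha_t\Delta_t,\qquad D^2=R^2+V.$$
Each $\alpha_t$ is determined before $g_t$ is drawn. So for $i\le j$ and $x\in\{x^*,x_i\}$, expanding the square and using convexity gives
$$\mathbb E\|x_j-x\|^2\le\mathbb E\|x_i-x\|^2+\mathbb E\sum_{i\le t<j}\big[2\alpha_t(f(x)-f(x_t))+\alpha_t^2\big].\tag{11}$$
With $i=1$ and $x=x^*$, this yields $\mathbb E\|x_t-x^*\|^2\le D^2$ and $P\le D^2/2$.

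**Step 1: the rates stay controlled.** As in Shamir and Zhang (2013), we compare with an earlier iterate. Let $k\ge2$ and $i\in I_{k-1}$. Apply (11) with $x=x_i$, using $f(x_i)-f(x_t)\le\Delta_i$ and $a_k\le2a_{k-1}$:
$$\mathbb E\|y_k-x_i\|^2\le\mathbb E[2m\alpha_i\Delta_i+\ell_{k-1}^2],\qquad\mathbb E\|y_{k+1}-x_i\|^2\le\mathbb E[6m\alpha_i\Delta_i+5\ell_{k-1}^2].$$
Hence $\mathbb E\|s_k\|^2\le\mathbb E[16m\alpha_i\Delta_i+12\ell_{k-1}^2]$. Averaging over $i\in I_{k-1}$ and summing over $k$ gives
$$\sum_{k=2}^K\mathbb E\|s_k\|^2\le16P+12V\le8R^2+20V.$$

The rate doubles only if $\|s_k\|>20\ell_k$, so in either case
$$\ell_{k+1}^2\le m\eta^2+\ell_k^2/4+\|s_k\|^2/100.$$
Sum this over $2\le k<K$ and add $\ell_1^2+\ell_2^2\le5m\eta^2$. We obtain
$$V\le(K+3)m\eta^2+V/4+(8R^2+20V)/100.$$
Since $K\ge3$, it follows that $V\le4\eta^2T+R^2$ and $D^2\le4\eta^2T+2R^2$.

**Step 2: small $R$.** Let $J$ be the set of selected epochs. By convexity,
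$$f(\hat x)-f(x^*)\le\frac4T\sum_{k\in J}\sum_{t\in I_k}\Delta_t.\tag{12}$$
Since $\alpha_t\ge\eta$, the expectation is at most $4P/(\eta T)\le8\eta+4R^2/(\eta T)$. This proves the theorem when $R\le\eta T/\sqrt m$.

**Step 3: large $R$.** Now let $R>\eta T/\sqrt m$. Then $\eta^2T\le R^2$, so $V\le5R^2$ and $D^2\le6R^2$.

Put $Q=\max_{k\in J}q_k$, which is at most $\sqrt m$. If $Q>20$, fewer than $K/4$ epochs fail to double the rate, and so $a_K\ge\eta2^{K/2-1}$. Markov's inequality and $R\le\eta2^{K/2}$ give
$$\Pr(Q>20)\le\frac{4V}{m\eta^22^K}\le\frac{20}m,\qquad\text{hence}\qquad\mathbb EQ^2\le420.$$

Let $\bar g_t$ be the conditional mean of $g_t$, and put $Z_k=\sum_{t\in I_k}\langle\bar g_t-g_t,x_t-x^*\rangle$. Its terms are martingale differences with second moments at most $D^2$, so $\mathbb E|Z_k|\le\sqrt m\,D$. Let $\Gamma_k=\sum_{t\in I_k}g_t$, which has norm $\sqrt m\,q_k$. For $k\in J$,
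$$\begin{aligned}\sum_{t\in I_k}\Delta_t&\le Z_k+\sum_{t\in I_k}\langle g_t,x_t-x^*\rangle\\&=Z_k+\langle\Gamma_k,y_k-x^*\rangle+\frac{a_k}2\Big(\sum_{t\in I_k}\|g_t\|^2-\|\Gamma_k\|^2\Big)\\&\le|Z_k|+\sqrt m\,Q\,\|y_k-x^*\|+\sqrt m\,\ell_k/2.\end{aligned}$$
The last line is nonnegative for every $k$, so in (12) we may sum it over all $K$ epochs. By Cauchy–Schwarz and $\mathbb E\ell_k\le D$,
$$\mathbb Ef(\hat x)-f(x^*)\le\frac{4D}{\sqrt m}\Big(\frac32+\sqrt{420}\Big)\le\frac{220R}{\sqrt m}.\qquad∎$$

## E Proof for Corollary 1

Let $\chi(z)=(z+1/z)/2$, so that $U_\eta(R)/(R/\sqrt T)=\chi(\eta\sqrt T/R)$. For every $\eta$, this ratio is at least $\chi(\sqrt\rho)=\psi$ at one of the endpoints $R=r$ and $R=\rho r$. For $\eta=r\sqrt{\rho/T}$ it is at most $\psi$ on the whole range, so (1) gives $\Pi\le\psi$.

Theorem 2 with $\beta=0$ now gives, for every $\varepsilon\in(0,1)$,
$$\Pi\ge\min\Big\{(1-\varepsilon)\psi,\ \tfrac12\sqrt{\varepsilon K/5}\Big\}.$$
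If $20\rho<K$, take $\varepsilon=20\rho/K$. The second entry becomes $\sqrt\rho\ge\psi$, so $\Pi\ge(1-20\rho/K)\psi$. If $20\rho\ge K$, that inequality is trivial. Taking $\varepsilon=1/2$ gives $\Pi\ge\frac17\min\{\sqrt\rho,\sqrt K\}$.

Finally, suppose $\rho^2w\le2^K$, and run Algorithm 1 with $m=w$ and $\eta=r/\sqrt w$. Every $R\in[r,\rho r]$ satisfies $R\le\eta2^{K/2}$, so Theorem 4 gives $\mathrm{Err}(R)\le228R/\sqrt w$. Hence $\Pi\le228\sqrt K$. Together with $\Pi\le\psi\le\sqrt\rho$, this proves the last claim. ∎
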